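\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Rf}{R_{\mathrm{fix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Learning the Link in a Fused Gaussian Process:\\ Two-Budget Minimax Rates and the Value of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity Bayesian optimization often models an expensive objective as a cheap function multiplied by an unknown link, plus an independent Gaussian process. We ask how many noisy queries of each fidelity are needed to learn the link, and whether placing them adaptively helps. For Mat\'ern kernels we determine the minimax rate in both budgets up to constants. A two-step estimator on a fixed grid attains it, no adaptive policy improves it, and the cheap fidelity can be the bottleneck. For a constant link and an arbitrary common kernel, the best fixed design is governed by the maximum effective dimension. With enough cheap data, the best adaptive design is instead governed by a logarithmic derivative of the small ball function in the supremum norm. The constants in both statements are independent of the kernel. For the Brownian sheet in dimension at least two, with $n_L$ cheap and $n_H$ expensive queries, adaptivity reduces the risk by a factor of exact order $\min\{n_L/n_H,\log n_H\}^{1/2}$. For squared exponential kernels, no policy learns the link at any polynomial rate.
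\end{abstract}

\section{Introduction}

Many design problems in science and engineering offer two ways to evaluate a candidate. One is accurate and expensive, such as a physical experiment. The other is cheap and indirect, such as a coarse simulation or an in-line sensor. Multi-fidelity Bayesian optimization (MFBO) combines them through a joint surrogate. A standard choice is the autoregressive, or fused, Gaussian process (GP) model $f_H(x)=\rho(x)f_L(x)+f_\delta(x)$ \citep{ko,lg}. The link $\rho(x)$ determines how much the cheap function says about the expensive one, and it must be learned from the queries.

Lu, Aguilar Escamilla, Wang and Lin \citep{lu} recently built an optimistic algorithm, FGP-UCB, on this model. They estimate a linear link by generalized least squares and give it a confidence radius modeled on linear bandits \citep{ay}. Their regret analysis assumes \emph{stable link information}: the information matrix of the link grows at least like the ordinary Gram matrix of the features.

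This raises a basic question. How much information about the link can any policy collect? The residual $f_\delta$ is drawn only once, so it does not average out. It can imitate every smooth part of $f_L$, and only the fine structure of $f_L$ identifies the link. An adaptive policy has an apparent advantage here. It can inspect $f_L$ cheaply and then place its expensive queries where the realized path is hardest to imitate. Existing fixed-domain results use locations chosen in advance and do not measure this advantage.

This paper answers the question in two settings. For Mat\'ern kernels of any two smoothness levels, we find the minimax rate over all adaptive policies as a function of both budgets. For an arbitrary kernel shared by $f_L$ and $f_\delta$, we identify the quantities that govern fixed and adaptive designs. The main tool is a dimension-free inequality that identifies the cost of imitating a Gaussian path with a derivative of its small ball function. Together with the recent solution of the small ball problem for the Brownian sheet \citep{bnu}, it gives the exact order of the gain from adaptivity for that process.

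Section 2 surveys related work. Section 3 sets up the problem and states the general results. Section 4 applies them in analytical case studies, and Section 5 concludes. All proofs are in the Appendix.

\section{Literature Survey}

\subsection{Multi-Fidelity Surrogates}
The autoregressive model is due to Kennedy and O'Hagan \citep{ko}, and its recursive fitting to Le Gratiet and Garnier \citep{lg}. Baillie et al.\ \citep{baillie} treat noisy and non-nested data. Zaytsev and Burnaev \citep{zb} study minimax interpolation error and budget allocation, with the function as the target. Hvarfner et al.\ \citep{hv} show that the correlation between tasks is hard to infer, and compare its Fisher information with that of independent pairs.

\subsection{Estimation on a Fixed Domain}
The closest statistical results concern the regression slope between two random fields. Bolin and Wallin \citep{bw} characterize the consistency of generalized least squares through the reproducing kernel Hilbert space (RKHS) of the residual. Datta and Stein \citep{ds} show that the slope is consistently estimable when the covariate is less than $d/2$ degrees smoother than the residual, even with confounding and measurement error. They also show that this threshold is sharp apart from the boundary case. For exponential covariances on an interval, Velandia et al.\ \citep{vel} treat noiseless estimation of the correlation. The rate $n^{-1/4}$ for noisy Brownian paths is familiar from volatility estimation \citep{gj}. We recover the threshold of \citep{ds} in the fused model and do not claim it as new. To our knowledge, the two-budget rates and the bounds for adaptive designs are new.

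\subsection{Effective Dimension and Small Balls}
Janz, Akhavan and Tsybakov \citep{jat} obtain the sharp order of the maximum effective dimension for the standard kernels. The cost of approximating a function from an RKHS in the supremum norm appears in the concentration function of van der Vaart and van Zanten \citep{vv}. For Brownian paths it is the taut string energy of Lifshits and Setterqvist \citep{ls}, whose $L^2$ analogue is studied in \citep{kl}. Kuelbs and Li \citep{kuelbs} relate small ball probabilities to the entropy of the RKHS ball. Theorem~\ref{thm:energy} is in this tradition, but it holds at every scale and needs no growth condition.

\section{Methodology}

\subsection{Problem Statement}
Let $\X$ be a compact metric space. Let $f_L\sim\mathcal{GP}(0,k_L)$ and $f_\delta\sim\mathcal{GP}(0,k_\delta)$ be independent, with continuous paths and known kernels bounded by one. The high-fidelity function is
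\begin{equation}\label{eq:model}
f_H(x)=\rho^T\phi(x)\,f_L(x)+f_\delta(x),\qquad \rho\in\R^p,\quad|\rho|\le1,
\end{equation}
where $\phi:\X\to\R^p$ is known. The choice $\phi(x)=x$ is the linear link of \citep{lu}, and $\phi\equiv1$ is the constant link of \citep{ko}. A query at location $x$ and fidelity $m\in\{L,H\}$ returns $f_m(x)$ plus independent $N(0,\sigma_m^2)$ noise, with $\sigma_m>0$ known.

A policy makes at most $n_L$ low-fidelity and $n_H$ high-fidelity queries. It chooses each location and fidelity from all past observations, possibly at random, and finally reports $\hat\rho$. The minimax risk is
\[
R(n_L,n_H)=\inf_{\text{policy}}\ \sup_{|\rho|\le1}\E|\hat\rho-\rho|^2 ,
\]
where the expectation includes the draw of $f_L$ and $f_\delta$. We write $\Rf$ for the same quantity when all locations are fixed in advance. Clearly $R\le\Rf\le1$.

We assume $n_L\ge n_H\ge1$ throughout. This covers a total budget $\Lambda\ge2c_H$ with query costs $c_L\le c_H$. Indeed, the minimax risk under that budget lies between the values of $R$ at $n_m=\lfloor\Lambda/c_m\rfloor$ and at $n_m=\lfloor\Lambda/(2c_m)\rfloor$. The symbols $\lesssim$ and $\asymp$ hide constants independent of the budgets, and $\preceq$ is the positive semidefinite order.

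\subsection{Model Inference}
The upper bounds use the two-step estimator of \citep{lu} with unit regularization. Let $\mu_L$ be the GP regression mean from the low-fidelity data. For high-fidelity locations $x_i$ with responses $Y$, let $F$ have rows $\mu_L(x_i)\phi(x_i)^T$, and let $K_\delta$ be the Gram matrix of $k_\delta$. Then
\begin{equation}\label{eq:est}
\hat\rho=(B+I)^{-1}F^TQ^{-1}Y,\qquad B=F^TQ^{-1}F,\qquad Q=K_\delta+\sigma_H^2I .
\end{equation}
The lower bounds apply to all estimators.

\subsection{Link Information}
Fix a kernel $k\le1$ with RKHS $\Hs$, and a noise variance $\sigma^2$. Suppose an unknown multiple of a known function $g$ is added to a draw from $\mathcal{GP}(0,k)$. A design $X=(x_1,\dots,x_n)$ with Gram matrix $K_X$ carries Fisher information
\[
J(X;g)=g_X^T(K_X+\sigma^2I)^{-1}g_X
\]
about that multiple. Define the \emph{imitation energy}
\[
\K_t(g)=\inf_{h\in\Hs}\big\{\|h\|_\Hs^2+t\|g-h\|_\infty^2\big\}.
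\]
A superscript on $\K$ indicates the kernel when needed. This is a squared Peetre $K$-functional. Thus $\K_t^{1/2}$ is a seminorm, $\K_t(g)\le\min\{\|g\|_\Hs^2,t\|g\|_\infty^2\}$, and $\K_{ct}\le\max\{1,c\}\K_t$.

\begin{lemma}[Best Design for a Known Signal]\label{lem:design}
For every continuous $g$,
\[
\K_{n/(1+\sigma^2)}(g)\le\max_{X\in\X^n}J(X;g)\le\K_{n/\sigma^2}(g).
\]
\end{lemma}

This is a kernel form of the duality for $c$-optimal designs \citep{elf,chal}, rounded to $n$ points by Maurey's sampling argument \citep{pisier}. In our problem the signal is itself a Gaussian path, so we need its typical energy. For $f\sim\mathcal{GP}(0,k)$, put
\[
G(t)=-\log\E e^{-t\|f\|_\infty^2/2},\qquad D(t)=2t\,G'(t).
\]
The function $G$ is the Laplace form of the small ball function $-\log\Pr(\|f\|_\infty\le\varepsilon)$.

\begin{theorem}[Imitation Energy and Small Balls]\label{thm:energy}
For every centered Gaussian process $f$ with continuous paths on $\X$, and every $t>0$,
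\[
\tfrac16D(t)\le\E\K_t(f)\le2D(t).
\]
\end{theorem}

If the supremum norm were replaced by an $L^2$ norm with covariance eigenvalues $\lambda_i$, both $D(t)$ and $\E\K_t(f)$ would equal $\sum_it\lambda_i/(1+t\lambda_i)$. So $D$ is an effective dimension for the supremum norm. Its counterpart for fixed designs is the maximum effective dimension
\[
P(n)=\max_{X\in\X^n}\tr\big(K_X(K_X+I)^{-1}\big).
\]

\subsection{Risk Analysis}
We first allow an arbitrary kernel, common to both components.

\begin{theorem}[Fixed and Adaptive Designs]\label{thm:common}
Let $k_L=k_\delta=k$ and $\phi\equiv1$. The following hold with constants depending only on $\sigma_L$ and $\sigma_H$.
\begin{enumerate}
\item[(i)] $\Rf(n_L,n_H)\asymp1/(1+P(n_H))$.
\item[(ii)] $R(n_L,n_H)\gtrsim1/(1+\min\{P(n_L),D(n_H)\})$.
\item[(iii)] Suppose some fixed low-fidelity design of at most $n_L$ points satisfies
\begin{equation}\label{eq:enough}
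n_H\,\E\|f_L-\mu_L\|_\infty^2\le D(n_H)/24 .
\end{equation}
Then $R(n_L,n_H)\asymp1/(1+D(n_H))$. For each $n_H$, such a design exists once $n_L$ is large enough.
\end{enumerate}
\end{theorem}

The policy in (iii) adapts only once. It observes the low-fidelity design, chooses the high-fidelity design $X$ to maximize $J(X;\mu_L)$, and reports \eqref{eq:est}. Since $P$ is subadditive, (i) and (ii) also give
\begin{equation}\label{eq:gain}
\Rf(n_L,n_H)/R(n_L,n_H)\lesssim n_L/n_H .
\end{equation}
Hence, with comparable budgets, adaptivity gains at most a constant factor for every kernel.

We next allow different kernels and a varying link.

\begin{theorem}[Two-Budget Rate for Mat\'ern Kernels]\label{thm:matern}
Let $\X=[0,1]^d$, let $k_L$ and $k_\delta$ be Mat\'ern kernels of smoothness $\nu_L,\nu_\delta>0$, and let $\phi_1,\dots,\phi_p$ be linearly independent polynomials. Put
\[
N=\min\big\{n_L^{d/(2\nu_L+d)},\,n_H^{d/(2\nu_\delta+d)}\big\}.
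\]
Then
\[
R(n_L,n_H)\asymp\Rf(n_L,n_H)\asymp
\begin{cases}
N^{-1-2(\nu_\delta-\nu_L)/d},&\nu_L<\nu_\delta+d/2,\\
1/\log(1+N),&\nu_L=\nu_\delta+d/2,\\
1,&\nu_L>\nu_\delta+d/2.
\end{cases}
\]
The rate is attained by \eqref{eq:est} when both budgets are spread evenly over a regular grid of $\lfloor N^{1/d}\rfloor^d$ points.
\end{theorem}

The theorem has three practical consequences.
\begin{enumerate}
\item \textbf{Common Resolution}: The link is learned at the finest grid that both fidelities can afford. Increasing only the other budget does not improve the rate.
\item \textbf{The Cheap Bottleneck}: If $\nu_\delta<\nu_L\le\nu_\delta+d/2$ and the cost ratio is fixed, then $N$ is eventually set by $n_L$. For $d=2$, $\nu_L=2$ and $\nu_\delta=3/2$, the risk is of order $\max\{n_L^{-1/6},n_H^{-1/5}\}$.
\item \textbf{No Gain from Adaptivity}: Searching for unusually rough parts of $f_L$ gains only a constant factor, however large $n_L/n_H$ is.
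\end{enumerate}

\section{Case Studies}

\subsection{Brownian Sheet}
The last conclusion can fail for product kernels. Take $k(x,y)=\prod_{i=1}^d\min\{x_i,y_i\}$ on $[0,1]^d$ with $d\ge2$. We use the known estimate
\begin{equation}\label{eq:sheet}
-\log\Pr(\|f\|_\infty\le\varepsilon)\asymp\varepsilon^{-2}(\log(1/\varepsilon))^{2d-1},\qquad\varepsilon\to0 .
\end{equation}
The case $d=2$ was settled by Talagrand \citep{tal}. The general upper bound is in \citep{dkll}, and the general lower bound is due to Bilyk, Neumayer and Ullrich \citep{bnu}; see also \citep{wen}.

\begin{theorem}[Exact Gain from Adaptivity]\label{thm:sheet}
Let $f_L$ and $f_\delta$ be Brownian sheets with $d\ge2$, let $\phi\equiv1$, and let $n_H\ge2$. Then
\[
\Rf^{-1}\asymp\sqrt{n_H}\,(\log n_H)^{d-1},\qquad
R^{-1}\asymp\min\big\{\sqrt{n_L}\,(\log n_L)^{d-1},\ \sqrt{n_H}\,(\log n_H)^{d-1/2}\big\}.
\]
In particular, $\Rf/R\asymp\min\{n_L/n_H,\log n_H\}^{1/2}$.
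\end{theorem}

With enough cheap queries, an adaptive policy therefore reaches a given accuracy with a logarithmic factor fewer expensive queries than any fixed design.

\subsection{Squared Exponential Kernels}
These are the kernels used in the experiments of \citep{lu}.

\begin{theorem}[No Polynomial Rate]\label{thm:se}
Let $\X=[0,1]^d$, let $k_L$ and $k_\delta$ be squared exponential kernels with any length scales, and let $\phi$ be polynomial. For all large $n_H$ and every $n_L$,
\[
R(n_L,n_H)\ge\exp(-C\log n_H/\log\log n_H).
\]
If the length scales agree and $\phi\equiv1$, then $R\asymp\Rf\asymp(\log\log n_H/\log n_H)^d$.
\end{theorem}

\subsection{Stable Link Information}
Suppose $k_\delta$ is Mat\'ern or squared exponential, and use the exact values of $f_L$ as features in \eqref{eq:est}. Lemma~\ref{lem:design} gives $\tr B\le\sum_j\K^{k_\delta}_{n_H/\sigma_H^2}(\phi_jf_L)$ for every design. This is $o(n_H)$ because the RKHS is dense in $C(\X)$. In this idealized case, Assumption 1 of \citep{lu} can hold only if the average squared feature tends to zero.

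A different choice of features cannot restore a parametric confidence radius. The lower bounds in Theorems~\ref{thm:matern} and~\ref{thm:se} exhibit two links whose data laws are within total variation distance $1/2$. Their squared separation has the order of the stated bound. A confidence set with coverage $0.9$ must contain both links with probability at least $0.3$.

\section{Conclusion}
The information available about the link is set by how hard it is for the residual to imitate the low-fidelity path. This principle gives sharp two-budget rates for Mat\'ern kernels, and it expresses the value of adaptivity through small ball probabilities. The results assume known kernels and a correctly specified model. They concern the link and are not regret bounds, since $f_H$ can be predicted well while $\rho$ remains uncertain. For a general common kernel, the exact risk at intermediate values of $n_L/n_H$ remains open.

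\appendix

\section{Proof of Lemma~\ref{lem:design}}
The upper bound follows from the kernel ridge identity
\[
J(X;g)=\min_{h\in\Hs}\Big\{\|h\|_\Hs^2+\sigma^{-2}\sum_i(g-h)(x_i)^2\Big\}.
\]
For the lower bound, note that $\K_t$ is a continuous convex function on $C(\X)$ and is an infimal convolution. Fenchel duality gives
\[
\K_t(g)=\sup_w\Big\{2\int g\,dw-\iint k\,dw\,dw-\|w\|_{TV}^2/t\Big\},
\]
where $w$ ranges over finite signed measures. Fix $w\ne0$. Draw $x_1,\dots,x_n$ independently from $|w|/\|w\|_{TV}$, and let $c_i=\pm\|w\|_{TV}/n$ carry the sign of $w$ at $x_i$. We have
\begin{equation}\label{eq:dualJ}
J(X;g)\ge2c^Tg_X-c^T(K_X+\sigma^2I)c .
\end{equation}
Since $k\le1$, the right side has expectation at least $2\int g\,dw-\iint k\,dw\,dw-(1+\sigma^2)\|w\|_{TV}^2/n$. Take the supremum over $w$. \qed

\section{Proof of Theorem~\ref{thm:energy}}

\paragraph{Lower bound.}
Write $Z(t)=e^{-G(t)}$. If $f',f''$ are independent copies of $f$, then $f$ has the law of $(f'+\sqrt3f'')/2$. Condition on $f''$ and fix $h\in\Hs$. Then
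\[
\big\|(f'+\sqrt3f'')/2\big\|_\infty^2\le\tfrac12\|f'+\sqrt3h\|_\infty^2+\tfrac32\|f''-h\|_\infty^2 .
\]
For even $\Theta\ge0$, the Cameron--Martin formula and $\cosh\ge1$ give $\E\Theta(f'+h)\ge e^{-\|h\|_\Hs^2/2}\E\Theta(f')$. Therefore
\[
\E\Big[e^{-t\|(f'+\sqrt3f'')/2\|_\infty^2/2}\,\Big|\,f''\Big]\ge Z(t/2)\exp\Big(-\tfrac32\|h\|_\Hs^2-\tfrac{3t}4\|f''-h\|_\infty^2\Big).
\]
Optimize over $h$, average over $f''$, and apply Jensen's inequality. This yields
\[
G(t)-G(t/2)\le\tfrac32\E\K_{t/2}(f)\le\tfrac32\E\K_t(f).
\]
The function $G$ is concave, so the left side is at least $(t/2)G'(t)=D(t)/4$.

\paragraph{Upper bound.}
We use Harg\'e's inequality \citep{harge} in the following form. If $\gamma$ is the standard Gaussian measure on $\R^m$ and the probability measure $\pi$ has an even log-concave density with respect to $\gamma$, then $\E_\pi\Theta\le\E_\gamma\Theta$ for every convex $\Theta$.

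Let $(e_i)$ be an orthonormal basis of $\Hs$, and let $f_m=\sum_{i\le m}\xi_ie_i$ be the partial sums of the Gaussian expansion of $f$. For $x,y\in\R^m$, put
\[
\|y\|_*=\Big\|\sum_iy_ie_i\Big\|_\infty,\qquad \kappa(x)=\inf_y\{|x-y|^2+t\|y\|_*^2\}.
\]
Then $\K_t(f_m)\le\kappa(\xi)$ and $\kappa(y)\le t\|y\|_*^2$. The function $|x|^2-\kappa(x)$ is a supremum of affine functions, so it is convex. Let $\pi$ have Lebesgue density proportional to $e^{-V}$, where $2V(y)=|y|^2+t\|y\|_*^2$. Harg\'e's inequality gives
\[
m-\E_\gamma\kappa\ge\E_\pi\big(|y|^2-t\|y\|_*^2\big).
\]
Since $V$ is homogeneous of degree two, $\int e^{-sV}=s^{-m/2}\int e^{-V}$. Differentiating at $s=1$ gives $\E_\pi(|y|^2+t\|y\|_*^2)=m$. Hence
\[
\E\K_t(f_m)\le2t\,\E_\pi\|y\|_*^2
=2t\,\frac{\E\big[\|f_m\|_\infty^2e^{-t\|f_m\|_\infty^2/2}\big]}{\E e^{-t\|f_m\|_\infty^2/2}} .
\]
Finally, $\|f_m-f\|_\infty\to0$ almost surely and in $L^2$. The left side tends to $\E\K_t(f)$ and the right side to $2D(t)$. \qed

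\section{Proof of Theorem~\ref{thm:common}}
The first two lemmas are also used in the later proofs.

\begin{lemma}\label{lem:kl}
Let $U$ have the same law under two hypotheses $\pm$. Under $\pm$, let $f=\pm u+g$, where $u\in C(\X)$ is a function of $U$, and $g\sim\mathcal{GP}(0,k)$ is continuous and independent of $U$. A policy sees $U$ and makes $n$ queries of $f$ with noise variance $\sigma^2$. The Kullback--Leibler (KL) divergence between the two laws of its data is at most $2\E\K^k_{n/\sigma^2}(u)$. For a fixed design $X$ it equals $2\E J(X;u)$.
\end{lemma}

\begin{proof}
Condition on $U$ and fix $h\in\Hs$. Write $f=\tilde g\pm(u-h)$ with $\tilde g=g\pm h$, and add $\tilde g$ to the data. The divergence between the two laws of $\tilde g$ is $2\|h\|_\Hs^2$. Given $\tilde g$ and the past, each query adds at most $2\|u-h\|_\infty^2/\sigma^2$. Apply the chain rule and data processing, and minimize over $h$. The last claim is the formula for a Gaussian shift.
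\end{proof}

We compare the links $\rho=\pm(\varepsilon,0,\dots,0)$. If their divergence is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$, and the larger of the two risks is at least $\varepsilon^2/4$. Take $U=f_L$, from which all low-fidelity queries can be simulated, and $u=\varepsilon\phi_1f_L$. Lemma~\ref{lem:kl} then gives, for every $n_L$,
\begin{equation}\label{eq:HF}
R(n_L,n_H)\gtrsim1\big/\big(1+\E\K^{k_\delta}_{n_H}(\phi_1f_L)\big).
\end{equation}

\begin{lemma}\label{lem:risk}
Suppose the low-fidelity design is fixed, and the high-fidelity design depends only on the low-fidelity data $\mathcal D_L$. If $\Cov(Y\mid\mathcal D_L)\preceq C_0Q$ with $C_0\ge1$, then \eqref{eq:est} satisfies $\E|\hat\rho-\rho|^2\le C_0\E\tr(B+I)^{-1}$.
\end{lemma}

\begin{proof}
Given $\mathcal D_L$, the vector $\zeta=Y-F\rho$ is centered, and $\hat\rho-\rho=(B+I)^{-1}(F^TQ^{-1}\zeta-\rho)$. The last factor has second moment matrix at most $C_0B+\rho\rho^T\preceq C_0(B+I)$.
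\end{proof}

From here on in this section, $k_L=k_\delta=k$ and $\phi\equiv1$. Write $\psi(x)=k(x,\cdot)\in\Hs$.

\begin{lemma}\label{lem:conc}
Under the design conditions of Lemma~\ref{lem:risk}, suppose $J(X;\mu_L)\ge S(\mu_L)^2$, where $S$ is a deterministic seminorm with $S\le\|\cdot\|_\Hs$. Then $\E|\hat\rho-\rho|^2\le20/(1+\E S(\mu_L)^2)$.
\end{lemma}

\begin{proof}
The posterior covariance of $f_L$ is at most $k$, so Lemma~\ref{lem:risk} applies with $C_0=2$. The function $\mu_L$ is the image of a standard Gaussian vector under a linear contraction into $\Hs$. The Gaussian Poincar\'e inequality thus gives $\operatorname{Var}S(\mu_L)\le1$. With $s=\E S(\mu_L)$, Chebyshev's inequality at level $s/2$ gives
\[
\E\frac1{1+S(\mu_L)^2}\le\min\{1,8/s^2\}\le\frac{10}{2+s^2}\le\frac{10}{1+\E S(\mu_L)^2}.\qedhere
\]
\end{proof}

For a design $X$, put $T_X=\sum_i\psi(x_i)\otimes\psi(x_i)$. Its effective dimension is
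\[
\tr\big(T_X(T_X+I)^{-1}\big)=\sum_i\langle\psi(x_i),(T_X+I)^{-1}\psi(x_i)\rangle .
\]
The left side shows that $P$ is nondecreasing, and the right side shows that it is subadditive. Splitting the trace along a subspace $E\subset\Hs$ and its complement, as in \citep[Theorem 1]{jat}, gives
\begin{equation}\label{eq:width}
P(n)\le\dim E+n\sup_x\dist(\psi(x),E)^2 .
\end{equation}

\paragraph{Part (i).}
For a fixed design, $\E J(X;f_L)=\tr(K_X(K_X+\sigma_H^2I)^{-1})\lesssim P(n_H)$. The lower bound follows from Lemma~\ref{lem:kl} and the two-point argument.

For the upper bound, write $n=n_H$ and $P=P(n)$. We may assume $P\ge4$. Put $m=\lfloor P/2\rfloor$ and $\eta=P/(2n)$. By \eqref{eq:width}, every subspace of dimension at most $m$ has squared distance at least $\eta$ from some $\psi(x)$. Choose $x_1,\dots,x_m$ to maximize the determinant of their Gram matrix $K$, which is then positive. By maximality, each $\psi(x_i)$ has squared distance at least $\eta$ from the span of the others. That is, $(K^{-1})_{ii}\le1/\eta$. So $\tr K^{-1}\le m/\eta$, and at least $m/2$ eigenvalues $\lambda_i$ of $K$ are at least $\eta/2$.

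Query each point $r=\lfloor n/m\rfloor\ge n/P$ times at both fidelities. Those eigenvalues satisfy $r\lambda_i\ge1/4$, so
\[
\E J(X;\mu_L)=\sum_i\frac{(r\lambda_i)^2}{(r\lambda_i+\sigma_L^2)(r\lambda_i+\sigma_H^2)}\gtrsim m .
\]
Apply Lemma~\ref{lem:conc} with $S=J(X;\cdot)^{1/2}$.

\paragraph{Part (ii).}
The bound involving $D(n_H)$ follows from \eqref{eq:HF} and Theorem~\ref{thm:energy}. For the other bound, we control the Fisher information of an arbitrary policy. We may assume that it makes all $T=n_L+n_H$ queries.

Attach to query $t$ a vector $v_t\in\Hs\oplus\Hs$, equal to $(\psi(x_t),0)$ at low fidelity and to $(\rho\psi(x_t),\psi(x_t))$ at high fidelity. Let $\Phi$ have columns $v_t$, and let $\Sigma$ be the diagonal matrix of noise variances. The likelihood is the $N(0,C)$ density at the observations $y$, with $C=\Phi^*\Phi+\Sigma$, times policy factors that do not involve $\rho$. Moreover $\partial_\rho C=\Phi^*\Pi\Phi$, where the isometry $\Pi$ swaps the two copies of $\Hs$. The score is therefore
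\[
\tfrac12\langle m_T,\Pi m_T\rangle-\tfrac12\tr(\Pi V),\qquad m_T=\Phi C^{-1}y,\qquad V=\Phi C^{-1}\Phi^*\preceq I .
\]
The Cholesky factorization of $C$ gives $m_T=\sum_tu_tz_t$ and $V=\sum_tu_t\otimes u_t$. Here $u_t$ is determined by the first $t$ queries, and the innovation $z_t$ is standard normal given the past and query $t$. With $m_t=\sum_{s\le t}u_sz_s$, the score becomes a sum of martingale differences:
\[
\sum_t\Big(z_t\langle u_t,\Pi m_{t-1}\rangle+\tfrac12(z_t^2-1)\langle u_t,\Pi u_t\rangle\Big).
\]
Its variance is $\sum_t\E\langle u_t,\Pi m_{t-1}\rangle^2+\frac12\sum_t\E\langle u_t,\Pi u_t\rangle^2$. Given the past and query $t$, the conditional mean of $m_T$ is $m_{t-1}$. By Jensen's inequality, the first sum is at most
\[
\E\sum_t\langle u_t,\Pi m_T\rangle^2=\E\langle\Pi m_T,V\Pi m_T\rangle\le\E\|m_T\|^2=\E\tr V .
\]
Since $\|u_t\|\le1$, the second term is at most $\frac12\E\tr V$.

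Now $\tr V=T-\tr(\Sigma(\Phi^*\Phi+\Sigma)^{-1})$ is increasing in $\Phi^*\Phi$. After grouping the queries by fidelity, $\Phi^*\Phi\preceq4\operatorname{diag}(K_{X_L},K_{X_H})$. Hence $\tr V\lesssim P(n_L)+P(n_H)\le2P(n_L)$ for every realized design.

The van Trees inequality \citep{gl} bounds the Bayes risk below by the reciprocal of the prior information plus the average Fisher information. The prior density $\cos^2(\pi\rho/2)$ on $[-1,1]$ has information $\pi^2$. This gives $R\gtrsim1/(1+P(n_L))$.

\paragraph{Part (iii).}
Use the design in \eqref{eq:enough}, and then choose $X\in\X^{n_H}$ measurably to maximize $J(X;\mu_L)$. By Lemma~\ref{lem:design}, Lemma~\ref{lem:conc} applies with $S^2=\K_{n_H/(1+\sigma_H^2)}$. The triangle inequality and Theorem~\ref{thm:energy} give
\[
\big(\E\K_{n_H}(\mu_L)\big)^{1/2}\ge\big(\E\K_{n_H}(f_L)\big)^{1/2}-\big(n_H\E\|f_L-\mu_L\|_\infty^2\big)^{1/2}\ge\big(D(n_H)/24\big)^{1/2}.
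\]
This proves the upper bound, and (ii) gives the lower bound.

Finally, take a sequence that visits every point of a countable dense set infinitely often. Martingale convergence in $C(\X)$ gives $\E\|f_L-\mu_L\|_\infty^2\to0$ along it. Since $D(n_H)>0$ unless $k=0$, condition \eqref{eq:enough} eventually holds. \qed

\section{Proof of Theorem~\ref{thm:matern}}
Put $a=2\nu_L+d$, $b=2\nu_\delta+d$, and
\[
W(N)=\sum_{1\le i\le N}i^{(b-a)/d}.
\]
The claimed rate is of order $1/W(N)$.

For $\alpha>d$, let $\kappa_\alpha$ be the kernel on $\R^d$ with spectral density $(1+|\omega|^2)^{-\alpha/2}$. Its RKHS is the Sobolev space $H^{\alpha/2}$. For a finite combination $w$ of point masses, $\iint\kappa_\alpha\,dw\,dw\asymp\|w\|_{H^{-\alpha/2}}^2$. In the order $\preceq$, the kernels $k_L$ and $k_\delta$ are within constant factors of $\kappa_a$ and $\kappa_b$. Extend each $\phi_j$ from the cube to a function in $C_c^\infty(\R^d)$. Multiplication by it is bounded on every $H^s(\R^d)$, so $\Cov(\phi_jf_L)\preceq C\kappa_a$.

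Take a sufficiently regular compactly supported orthonormal wavelet basis $(\psi_{jl})_{j\ge0,l}$, with the scaling functions at level zero. Then $\|\sum c_{jl}\psi_{jl}\|_{H^s}^2\asymp\sum2^{2js}c_{jl}^2$ for the orders $s$ used below \citep{meyer}. By duality,
\begin{equation}\label{eq:wav}
\kappa_\alpha\preceq C\sum_{j,l}2^{-j\alpha}\psi_{jl}\otimes\psi_{jl}.
\end{equation}
At level $j$, only $O(2^{jd})$ wavelets meet the cube, and $\sum_l|\psi_{jl}|\lesssim2^{jd/2}$.

\begin{lemma}\label{lem:wav}
Let $\alpha,\beta>d$ and $t\ge1$. If $g$ is a continuous centered Gaussian process on the cube with $\Cov(g)\preceq\kappa_\alpha$, then
\[
\E\K_t^{\kappa_\beta}(g)\lesssim\sum_{1\le i\le t^{d/\beta}}i^{(\beta-\alpha)/d}.
\]
\end{lemma}

\begin{proof}
The functional $\K_t$ is convex, so adding an independent centered process cannot decrease its expectation. By \eqref{eq:wav}, it suffices to treat $g=\sum2^{-j\alpha/2}\xi_{jl}\psi_{jl}$, summed over the wavelets meeting the cube, with independent standard normal $\xi_{jl}$.

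We use level-dependent thresholds, as in small deviation estimates \citep{lsim}. Put $j_0=\lfloor\beta^{-1}\log_2t\rfloor$. Let $h$ keep all terms with $j\le j_0$, and those with $j>j_0$ and $|\xi_{jl}|>j-j_0$. Then
\[
t\|g-h\|_\infty^2\lesssim t\Big(\sum_{j>j_0}(j-j_0)2^{-j(\alpha-d)/2}\Big)^2\lesssim2^{j_0(d+\beta-\alpha)},
\]
\[
\E\|h\|_{H^{\beta/2}}^2\lesssim\sum_{j\le j_0}2^{j(d+\beta-\alpha)}+\sum_{j>j_0}2^{j(d+\beta-\alpha)}\,\E\big[\xi^2\mathbf 1\{|\xi|>j-j_0\}\big].
\]
By the Gaussian tail bound, the last sum is $O(2^{j_0(d+\beta-\alpha)})$. The sum over $j\le j_0$ has the claimed order.
\end{proof}

\paragraph{Lower bound from the high-fidelity budget.}
Combining \eqref{eq:HF} with Lemma~\ref{lem:wav} at $(\alpha,\beta)=(a,b)$ gives $R\gtrsim1/W(n_H^{d/b})$. If $a\le b$, then $N=n_H^{d/b}$ because $n_L\ge n_H$, and the lower bound is complete.

\paragraph{Lower bound from the low-fidelity budget.}
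Suppose $a>b$. We exchange the roles of the two fidelities. Regard $f_L$ and $f_\delta$ as stationary fields on $\R^d$, and reveal the whole field $U=f_H=\pm\varepsilon\phi_1f_L+f_\delta$. Changing the sign of the link has the same effect on the law of $(f_L,f_H)$ as changing the sign of $f_L$. So $U$ has the same law under both hypotheses, and $f_L=\pm u+g$. Here $u$ is the conditional mean of $f_L$ given $U$ under $+$, and $g$ is independent of $U$ with kernel $k_L-\Cov(u)$.

Let $w$ and $v$ be finite combinations of point masses. The Cauchy--Schwarz inequality in the Fourier domain gives
\[
|\Cov(w(f_L),v(f_H))|\lesssim\varepsilon\|w\|_{H^{-(a-b/2)}}\|\phi_1v\|_{H^{-b/2}}\lesssim\varepsilon\|w\|_{H^{-(a-b/2)}}\|v\|_{H^{-b/2}} .
\]
Also $\operatorname{Var}v(f_H)\ge\operatorname{Var}v(f_\delta)\gtrsim\|v\|_{H^{-b/2}}^2$. The variable $w(u)$ is the orthogonal projection of $w(f_L)$ onto the closed span of the variables $v(f_H)$. It follows that
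\[
\Cov(u)\preceq C\varepsilon^2\kappa_{2a-b}\preceq C'\varepsilon^2k_L .
\]
For $\varepsilon$ below a fixed constant, the kernel of $g$ is thus at least $k_L/2$. Its imitation energy is then at most $2\K^{k_L}$.

Apply Lemma~\ref{lem:kl} to the low-fidelity queries, and Lemma~\ref{lem:wav} with $(\alpha,\beta)=(2a-b,a)$. The divergence is $O(\varepsilon^2W(n_L^{d/a}))$, so $R\gtrsim1/W(n_L^{d/a})$. Together, the two lower bounds give $R\gtrsim1/W(N)$.

\paragraph{Reduction of the upper bound to an eigenvalue.}
Put $m=\lfloor N^{1/d}\rfloor$ and use the grid $\{1/m,\dots,1\}^d$. Query each point $\lfloor n_L/m^d\rfloor$ times at low fidelity and $\lfloor n_H/m^d\rfloor$ times at high fidelity. Averaging the replicates leaves \eqref{eq:est} unchanged. The averaged noise variances $s_L,s_H$ satisfy
\[
s_L\lesssim m^{d-a},\qquad s_H\lesssim m^{d-b},\qquad s_L\lesssim s_H .
\]
From now on all Gram matrices are taken on the grid, and $Q=K_\delta+s_HI$. The posterior covariance of $f_L$ on the grid is $s_LK_L(K_L+s_LI)^{-1}\preceq s_LI\preceq CQ$. Lemma~\ref{lem:risk} therefore bounds the risk by $C\,\E[1/(1+\lambda_{\min}(B))]$.

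Write $W=W(N)$. There is nothing to prove when $W$ is bounded, so assume $a\le b+d$ and $N$ large. It suffices to show that
\begin{equation}\label{eq:tail}
\Pr(\lambda_{\min}(B)\le\tau W)\lesssim\tau^2\qquad(0<\tau<1),
\end{equation}
since integration then gives $\E[W/\lambda_{\min}(B)]\lesssim1$.

\paragraph{Spectral estimates.}
Let $\theta_i$ be disjointly supported translates of a fixed smooth bump, rescaled to width $1/l$ with $l\ge1$. Then
\begin{equation}\label{eq:bump}
\Big\|\sum_ic_i\theta_i\Big\|_{H^s}^2\lesssim l^{2s-d}|c|^2 .
\end{equation}
This is immediate for integer $s\ge0$, and follows for other $s>0$ by interpolation.

Interpolating arbitrary grid values by such bumps, with $l=m$, shows that $K_L\succeq cm^{d-a}I$ and $K_\delta\succeq cm^{d-b}I$. The first bound gives
\[
cK_L\preceq\Cov(\mu_L)=K_L(K_L+s_LI)^{-1}K_L\preceq K_L .
\]
The second gives $Q\succeq c(K_\delta+m^{d-b}I)$. By the upper bound in Lemma~\ref{lem:design} and by Lemma~\ref{lem:wav},
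\begin{equation}\label{eq:trace}
\E\tr B\lesssim\sum_j\E\K_{m^b}^{k_\delta}(\phi_jf_L)\lesssim W .
\end{equation}

List eigenvalues in decreasing order. In \eqref{eq:wav} with $\alpha=b$, the levels up to $j$ have rank $O(2^{jd})$. The remaining levels have trace $O(m^d2^{-j(b-d)})$ on the grid. Together with $\tr K_\delta\le m^d$ and the bound on $s_H$, this gives
\begin{equation}\label{eq:Q}
\lambda_i(Q)\lesssim m^di^{-b/d},\qquad i\le m^d .
\end{equation}

For a unit vector $v\in\R^p$, let $M_v$ be the diagonal matrix of the grid values of $v^T\phi$, and put $C_v=M_v\Cov(\mu_L)M_v$. By linear independence and compactness, $|v^T\phi|\ge c$ on some subcube of side $c$, where $c>0$ does not depend on $v$. Divide that subcube into $l^d$ cells, and place in each a bump equal to one on its middle half. If $l\le c'm$, each middle half contains at least a constant multiple of $(m/l)^d$ grid points. So on the span of these bumps, \eqref{eq:bump} gives
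\[
\sum_{x\text{ in the grid}}\big(v^T\phi(x)\,h(x)\big)^2\gtrsim m^dl^{-a}\|h\|_{H^{a/2}}^2 .
\]
This quadratic form on the RKHS of $k_L$ has the same nonzero eigenvalues as $M_vK_LM_v$. The min--max principle, with $l=\lceil i^{1/d}\rceil$, gives
\begin{equation}\label{eq:Cv}
\lambda_i(C_v)\gtrsim m^di^{-a/d},\qquad i\le c''m^d .
\end{equation}

\paragraph{Lower tail of the information matrix.}
Fiedler's inequality \citep{fied} states that $\det(A_1+A_2)\ge\prod_i(\lambda_i(A_1)+\lambda_i(A_2))$ for positive semidefinite matrices. Since $Fv\sim N(0,C_v)$, the bounds \eqref{eq:Q} and \eqref{eq:Cv} give
\[
\E e^{-t\,v^TBv/2}=\Big(\frac{\det(Q+tC_v)}{\det Q}\Big)^{-1/2}\le\prod_{i\le c''m^d}(1+tw_i)^{-1/2},\qquad w_i=c\,i^{(b-a)/d}.
\]
The weights have sum of order $W$, and $\max_iw_i=o(W)$ as $N\to\infty$. They can therefore be split into $q=3p+4$ groups, each with sum at least $cW$. The product is then at most $(ctW)^{-q/2}$. Markov's inequality with $t=1/(\tau W)$ gives
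\[
\Pr(v^TBv\le4\tau W)\lesssim\tau^{q/2}.
\]
Take a $\tau^{3/2}$-net of the unit sphere with $O(\tau^{-3p/2})$ points. If $\lambda_{\min}(B)\le\tau W$ and $\tr B\le W/\tau^2$, then some net point satisfies $v^TBv\le4\tau W$. By a union bound, this has probability $O(\tau^{(q-3p)/2})=O(\tau^2)$. By \eqref{eq:trace}, $\Pr(\tr B>W/\tau^2)\lesssim\tau^2$. This proves \eqref{eq:tail}. \qed

\section{Proof of Theorem~\ref{thm:sheet}}

\paragraph{Order of $D$.}
Write $\varphi(\varepsilon)=-\log\Pr(\|f\|_\infty\le\varepsilon)$. Splitting the expectation at $\|f\|_\infty=\varepsilon$ gives
\[
\min\{\varphi(\varepsilon),t\varepsilon^2/2\}-\log2\le G(t)\le\varphi(\varepsilon)+t\varepsilon^2/2 .
\]
Choose $\varepsilon^2=t^{-1/2}(\log t)^{d-1/2}$. By \eqref{eq:sheet}, $G(t)\asymp\sqrt t\,(\log t)^{d-1/2}$ for large $t$. Concavity and $G(0)=0$ give
\[
\frac{G(At)-G(t)}{A-1}\le tG'(t)\le G(t)\qquad(A>1).
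\]
Taking a large fixed $A$ shows that $D(t)\asymp\sqrt t\,(\log t)^{d-1/2}$.

\paragraph{Order of $P$.}
The covariance operator on $L^2([0,1]^d)$ has eigenvalues $\lambda_j=\prod_{i=1}^d(\pi(j_i-\frac12))^{-2}$, indexed by $j\in\{1,2,\dots\}^d$. Its orthonormal eigenfunctions $e_j$ are bounded by $2^{d/2}$. The hyperbolic cross count gives, for large $n$,
\[
\#\{j:\lambda_j\ge1/n\}\asymp\sqrt n\,(\log n)^{d-1},\qquad n\sum_{\lambda_j<1/n}\lambda_j\lesssim\sqrt n\,(\log n)^{d-1}.
\]
Applying \eqref{eq:width} to the span of the $e_j$ with $\lambda_j\ge1/n$ gives $P(n)\lesssim\sqrt n\,(\log n)^{d-1}$.

For the reverse bound, draw the $x_i$ uniformly and independently of $f$. In \eqref{eq:dualJ} take $\sigma=1$, $g=f$ and $c_i=u(x_i)/n$, where $u=\sum_j\langle f,e_j\rangle e_j/(\lambda_j+2/n)$. Averaging over the design and over $f$ gives
\[
P(n)\ge\E J(X;f)\ge\sum_j\frac{\lambda_j}{\lambda_j+2/n}\gtrsim\sqrt n\,(\log n)^{d-1}.
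\]
Parts (i) and (ii) of Theorem~\ref{thm:common} now give the order of $\Rf$ and the lower bound on $R$.

\paragraph{Adaptive upper bound.}
Choose $n$ low-fidelity points to maximize $\det(I+\sigma_L^{-2}K_X)$. Put $\ell(x)=\langle\psi(x),(T_X+\sigma_L^2I)^{-1}\psi(x)\rangle$, so that the posterior variance at $x$ is $\sigma_L^2\ell(x)$. Some design point has $\ell(x_i)\lesssim P(n)/n$. Replacing it by $x$ multiplies the determinant by at least $(1-\ell(x_i))(1+\ell(x))$. By maximality, $\sup_x\ell(x)\lesssim P(n)/n$ for large $n$.

The increments of $f_L-\mu_L$ have variance $O(|x-y|)$, since its covariance is at most $k$. Dudley's entropy bound and Gaussian concentration then give
\[
\E\|f_L-\mu_L\|_\infty^2\lesssim\frac{P(n)}n\log n\lesssim n^{-1/2}(\log n)^d .
\]
Take $n=\lceil Am\log m\rceil$ for a constant $A$, and let $m\ge A$ be large. Then
\[
m\,\E\|f_L-\mu_L\|_\infty^2\le CA^{-1/2}\sqrt m\,(\log m)^{d-1/2},
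\]
with $C$ independent of $A$. For a large fixed $A$, condition \eqref{eq:enough} holds for the budgets $(n,m)$. Thus $R(n,m)\lesssim1/D(m)$.

Let $m\le n_H$ be the largest integer for which $n\le n_L$. Then $m\asymp\min\{n_H,n_L/\log n_L\}$, which gives the stated upper bound for large $n_H$. Bounded $n_H$ is covered by $R\le1$. The formula for $\Rf/R$ follows by treating $n_L\le n_H^2$ and $n_L>n_H^2$ separately. \qed

\section{Proof of Theorem~\ref{thm:se}}
For the kernel $\exp(-|x-y|^2/(2\ell^2))$, the functions
\[
e^{-|x|^2/(2\ell^2)}\,x^\alpha\big/\big(\ell^{|\alpha|}\sqrt{\alpha!}\big),\qquad\alpha\in\{0,1,\dots\}^d,
\]
form an orthonormal basis of the RKHS. Let $\ell_L$ and $\ell_\delta$ be the two length scales. Expanding $f_L$ in its basis shows that
\[
\Gamma(x)=\phi_1(x)f_L(x)\,e^{|x|^2/(2\ell_\delta^2)}=\sum_\alpha c_\alpha x^\alpha
\]
extends to an entire function with $\E|\Gamma(z)|^2\le Ce^{C|z|^2}$ on $\mathbb C^d$. For $|\alpha|=j\ge1$, Cauchy's formula on the polydisc of radius $\sqrt j$ gives $\E c_\alpha^2\le C^jj^{-j}$.

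Put $h=e^{-|x|^2/(2\ell_\delta^2)}\sum_{|\alpha|\le M}c_\alpha x^\alpha$. Since $\alpha!\le j^j$, and there are at most $(j+1)^d$ indices of degree $j$,
\[
\E\|h\|_{\Hs_{k_\delta}}^2=\sum_{|\alpha|\le M}\ell_\delta^{2|\alpha|}\alpha!\,\E c_\alpha^2\le C^M,\qquad\E\|\phi_1f_L-h\|_\infty^2\le C^MM^{-M}.
\]
For $M=\lceil2\log n_H/\log\log n_H\rceil$ and large $n_H$, the second bound is at most $1/n_H$. Hence $\E\K^{k_\delta}_{n_H}(\phi_1f_L)\le C^M+1$, and \eqref{eq:HF} gives the first claim.

If $\ell_L=\ell_\delta$ and $\phi\equiv1$, every term in the sum for $\E\|h\|^2$ equals one. Then \eqref{eq:HF} gives $R\gtrsim M^{-d}$. The matching bound on $\Rf$ follows from Theorem~\ref{thm:common}(i), because $P(n)\asymp(\log n/\log\log n)^d$ for this kernel \citep[Table 1]{jat}. \qed

\end{document}
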